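# THE EXACT LENGTH OF THE PRIMAL-DUAL PROJECTION AND A LARGE-UPDATE POTENTIAL REDUCTION ALGORITHM FOR SEMI-DEFINITE PROGRAMMING

Claude

*Autonomous unpublished manuscript*

**Abstract**

We study potential reduction with separate primal and dual scalings for strictly feasible primal-dual semi-definite programs of order $n\ge2$. Huang showed that the projected gradient has length at least $1/4$ when the potential parameter is $\rho=n+\sqrt n$, and at least $1$ when $\rho\ge 2n+\sqrt{2n}$. We determine the worst-case length exactly for every $\rho>n$. The best constant at $\rho=n+\sqrt n$ is $0.9538\ldots$. The value $1$ is reached at an explicit threshold below $n+1.061\sqrt n$, and no $\rho$ gives more. We then add a term to the potential which vanishes on a wide neighborhood of the central path and makes the length at least $(\rho-n)/(6\sqrt n)$. For every $\rho\ge2n$ and every interior starting pair, the modified algorithm takes $O(\sqrt n\log(X^0\bullet S^0/\epsilon)+\Delta_0)$ iterations. The term $\Delta_0$ measures the centrality of the start and can be smaller than the usual term by a factor of order $\sqrt n$. The bounds for the unmodified potential extend to hyperbolic barriers and, with other constants, to all proper convex cones.

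*Key words:* Semi-definite programming, Potential reduction, Best constants, Large updates, Complexity.

## 1. Introduction

We are concerned with the pair of problems

$$\text{(PSP)}\qquad \min\ C\bullet X\quad\text{s.t.}\quad A_i\bullet X=b_i\ \ (i=1,\dots,m),\quad X\succeq0,$$

$$\text{(PSD)}\qquad \max\ b^Ty\quad\text{s.t.}\quad S=C-\sum_{i=1}^m y_iA_i\succeq0 .$$

All matrices are real and symmetric of order $n\ge2$. We write $A\bullet B=\operatorname{tr}AB$, $\|A\|^2=A\bullet A$ and $t_+=\max\{t,0\}$. An *interior pair* consists of feasible matrices $X\succ0$ and $S\succ0$. For $\rho>n$ we use the Tanabe–Todd–Ye potential function and two abbreviations:

$$\phi(X,S)=\rho\log X\bullet S-\log\det XS,\qquad \sigma=\rho-n,\qquad\gamma=\sigma/\sqrt n. \tag{1}$$

Following the work of Gonzaga and Todd [6] and Huang and Kortanek [10] on linear programming, Huang [9] scales $X$ and $S$ separately and steps against the projected gradient $p(X,S)$ of $\phi$. His main theorems state that $\|p\|\ge1/4$ for $\rho=n+\sqrt n$ and that $\|p\|\ge1$ for $\rho\ge2n+\sqrt{2n}$. Kojima, Mizuno and Yoshise [11] obtained the constant $\sqrt3/2$ at $\rho=n+\sqrt n$ for a jointly scaled direction, and Nesterov and Todd [17] extended this to matrices. Since $-p$ is the direction of steepest descent, their argument also gives $\|p\|\ge\sqrt3/2$. This is the best earlier bound we know.

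Iteration bounds also depend on the starting pair. Let $\lambda_1^0\le\dots\le\lambda_n^0$ be the eigenvalues of $X^0S^0$, let $0<\epsilon\le X^0\bullet S^0$, and put

$$L=\log\frac{X^0\bullet S^0}{\epsilon},\qquad \delta_j=\log\frac{X^0\bullet S^0}{n\lambda_j^0},$$

$$\psi_0=\sum_j\delta_j,\qquad \Delta_0=\sum_j\big(\sqrt j-\sqrt{j-1}\big)(\delta_j)_+ .$$

For $\sigma\ge\sqrt n$ the usual bound for potential reduction is $O(\sigma L+\psi_0)$. It becomes $O(nL+\psi_0)$ at Huang's larger parameter. Large updates with the factor $\sqrt n$ are known for jointly scaled path-following methods confined to a neighborhood (Ai and Zhang [1], Li and Terlaky [13]); see also Peng, Roos and Terlaky [18]. From an arbitrary interior pair, target following gives $O(\sqrt nL+\sqrt n\,\delta_1)$ (Chua [4]). Related savings in the minimization of self-concordant functions appear in [5].

We prove three results.

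1. The infimum of $\|p\|$ is given by an explicit minimization in one variable (Theorem 3.2). The optimal replacement for $1/4$ is $\sqrt{(13-5\sqrt5)/2}$. The optimal replacement for $2n+\sqrt{2n}$ is $n+(3n+2\sqrt{2n})/(3+2\sqrt{2n})$ (Theorem 3.3).
2. For a modified potential the length is at least $\gamma/6$, which exceeds $\sqrt n/6$ at Huang's larger parameter (Theorem 4.2). The complexity is then $O(\sqrt nL+\Delta_0)$ for all $\rho\ge2n$ (Theorem 4.5). We always have $\Delta_0\le\min\{\psi_0+\sqrt n,\ \sqrt n\,\delta_1\}$, and $\Delta_0$ can be smaller than both by a factor of order $\sqrt n$.
3. The lower bounds in the first result hold for all hyperbolic barriers. For arbitrary proper cones we find the best bound on the sum of the primal and dual lengths (Section 5).

We do not lower the order $\sqrt nL$ for a well centered start. When $m$ is much smaller than $n$, the barrier of Song and Zhang [19] gives a smaller leading factor.

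## 2. The Search Directions

Let $\mathcal L=\{H:A_i\bullet H=0\text{ for all }i\}$, so that $\mathcal L^\perp$ is the span of the $A_i$. Fix an interior pair and a number $\mu>0$. The matrices

$$V_X=\mu X^{1/2}SX^{1/2},\qquad V_S=\mu S^{1/2}XS^{1/2}$$

have the same eigenvalues $\lambda_1\le\dots\le\lambda_n$. Call $g\in R^n$ *admissible* if $g_i=g_j$ whenever $\lambda_i=\lambda_j$. Replacing each eigenvalue $\lambda_i$ by $g_i$ turns $V_X,V_S$ into matrices $G_X,G_S$.

Let $p_X$ be the orthogonal projection of $G_X$ onto $X^{-1/2}\mathcal LX^{-1/2}$, and let $p_S$ be that of $G_S$ onto $S^{-1/2}\mathcal L^\perp S^{-1/2}$. Put $p[g]=\operatorname{diag}(p_X,p_S)$. When $p[g]\ne0$, the step of length $\beta\in(0,1)$ is

$$X^+=X^{1/2}(I+H_X)X^{1/2},\quad S^+=S^{1/2}(I+H_S)S^{1/2},\quad (H_X,H_S)=-\beta\frac{(p_X,p_S)}{\|p[g]\|}. \tag{2}$$

It produces an interior pair. For $\mu=\rho/X\bullet S$ and $g_i=\lambda_i-1$ we have $G_X=X^{1/2}\nabla_X\phi\,X^{1/2}$ and $G_S=S^{1/2}\nabla_S\phi\,S^{1/2}$. In this case $p[g]$ is Huang's projection $p=p(X,S)$.

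Let $\Lambda=\operatorname{diag}(\lambda_i)$, take a singular value decomposition $\sqrt\mu\,S^{1/2}X^{1/2}=Q_2\Lambda^{1/2}Q_1^T$, and put $T=X^{1/2}Q_1$. The change of variables $X'\mapsto T^{-1}X'T^{-T}$, $S'\mapsto\mu T^TS'T$ gives an equivalent pair of problems. The product of the new variables is similar to $\mu X'S'$, and $p_X,p_S$ are conjugated by the orthogonal matrices $Q_1,Q_2$. In proofs we may therefore assume

$$\mu=1,\qquad X=I,\qquad S=\Lambda,\qquad G_X=G_S=G:=\operatorname{diag}(g_i). \tag{3}$$

Put $f_\mu(X,S)=\mu X\bullet S-\log\det XS$. Then

$$\phi=\min_{\mu>0}\{f_\mu-\rho\log(e\mu/\rho)\}, \tag{4}$$

and the expression in braces decreases in $\mu$ up to its minimizer $\rho/X\bullet S$. Let

$$\omega(\beta)=-\beta-\log(1-\beta)\le\frac{\beta^2}{2(1-\beta)} .$$

The following estimate is standard.

**Lemma 2.1.** *The step (2) satisfies*

$$f_\mu(X^+,S^+)-f_\mu(X,S)\le (V_X-I)\bullet H_X+(V_S-I)\bullet H_S+\omega(\beta).$$

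*For Huang's direction, $\phi(X^+,S^+)-\phi(X,S)\le-\beta\|p\|+\omega(\beta)$.*

*Proof.* Since $(X^+-X)\bullet(S^+-S)=0$, the change in $\mu X\bullet S$ is $V_X\bullet H_X+V_S\bullet H_S$. For $\|H\|<1$ the logarithmic series gives

$$\operatorname{tr}H-\log\det(I+H)\le\sum_{j\ge2}\|H\|^j/j=\omega(\|H\|). \tag{5}$$

Apply this to $H=\operatorname{diag}(H_X,H_S)$. The second assertion follows from the first and (4). ∎

## 3. The Exact Length of the Primal-Dual Projection

We first fix the eigenvalues and find the worst subspace $\mathcal L$. The proof attaches a Lagrange multiplier to a single orthogonality relation.

**Lemma 3.1.** *For every interior pair, every $\mu>0$ and every admissible $g$,*

$$\|p[g]\|^2\ \ge\ \sum_{i=1}^n\frac{2\lambda_1}{\lambda_1+\lambda_i}\,g_i^2 . \tag{6}$$

*Conversely, let $0<\lambda_1\le\dots\le\lambda_n$ and an admissible $g$ with $g_n\neq0$ be given. Then equality holds at $X=I$, $S=\Lambda$, $\mu=1$ in some problem with $m=1$ and diagonal data.*

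*Proof.* Assume (3), and write $Y=p_X$, $Z=p_S$ and $\theta_{ij}=\lambda_1/\sqrt{\lambda_i\lambda_j}\in(0,1]$. By the definition of the projections, $G-Y\in\mathcal L^\perp$ and $\Lambda^{-1/2}(G-Z)\Lambda^{-1/2}\in\mathcal L$. Hence

$$\sum_{i,j}\theta_{ij}(G_{ij}-Y_{ij})(G_{ij}-Z_{ij})=0. \tag{7}$$

For real $\xi,\eta,a$ and $\theta\in(0,1]$ we have the identity

$$\xi^2+\eta^2+2\theta(a-\xi)(a-\eta)=\frac{2\theta a^2}{1+\theta}+\frac{1+\theta}2\Big(\xi+\eta-\frac{2\theta a}{1+\theta}\Big)^2+\frac{1-\theta}2(\xi-\eta)^2. \tag{8}$$

Take $(\xi,\eta,a,\theta)=(Y_{ij},Z_{ij},G_{ij},\theta_{ij})$ and sum over $i,j$. By (7) the left side sums to $\|Y\|^2+\|Z\|^2$. Dropping the last two terms on the right gives (6).

For the converse, write $\theta_i=\lambda_1/\lambda_i$ and define diagonal matrices $Y,Z$ by

$$Y_{ii}=Z_{ii}=\frac{\theta_ig_i}{1+\theta_i}\quad(i\ge2),\qquad Y_{11}=\frac{g_1}2+\zeta,\qquad Z_{11}=\frac{g_1}2-\zeta,$$

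$$\zeta=\Big(\frac{g_1^2}4+\sum_{i\ge2}\frac{\theta_ig_i^2}{(1+\theta_i)^2}\Big)^{1/2}.$$

Then (7) holds, and the last two terms of (8) vanish for every entry. So $\|Y\|^2+\|Z\|^2$ equals the right side of (6).

Choose $A_1=G-Y\ne0$, $b_1=\operatorname{tr}A_1$ and $C=\Lambda$. Then $(I,\Lambda)$ is an interior pair, $G-Y\in\mathcal L^\perp$, and (7) says that $\Lambda^{-1/2}(G-Z)\Lambda^{-1/2}\in\mathcal L$. Thus $p_X$ and $p_S$ are also the projections of $Y$ and $Z$. It follows that $\|p_X\|\le\|Y\|$ and $\|p_S\|\le\|Z\|$, which forces equality in (6). ∎

For $g_i=\lambda_i-1$, the right side of (6) is at least $\lambda_1\sum_i(\lambda_i-1)^2/\lambda_i$, which is the quantity estimated in [11].

Let $\ell(n,\rho)$ be the infimum of $\|p(X,S)\|$ over all problems of order $n$ and all their interior pairs.

**Theorem 3.2.** *For all $n\ge2$ and $\rho>n$,*

$$\ell(n,\rho)^2=\inf_{0<t\le\rho/n}h(t),\qquad h(t)=(1-t)^2+\frac{2t(\sigma+1-t)^2}{\rho+(n-2)t}. \tag{9}$$

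*The infimum is the same over linear programs with $n$ variables and one equality constraint.*

*Proof.* Here $\sum\lambda_i=\rho$ and $g_i=\lambda_i-1$. Put $t=\lambda_1\in(0,\rho/n]$. The first term of (6) is $(1-t)^2$. The Cauchy–Schwarz inequality gives

$$\sum_{i\ge2}\frac{(\lambda_i-1)^2}{t+\lambda_i}\ge\frac{\big(\sum_{i\ge2}(\lambda_i-1)\big)^2}{\sum_{i\ge2}(t+\lambda_i)}=\frac{(\sigma+1-t)^2}{\rho+(n-2)t},$$

so $\|p\|^2\ge h(t)$. Conversely, given $t$, take $\lambda_2=\dots=\lambda_n=(\rho-t)/(n-1)\ge\rho/n>1$. The example of Lemma 3.1 then has $\|p\|^2=h(t)$. ∎

We can now put both theorems of [9] in their best possible form.

**Theorem 3.3.** *Let $n\ge2$.*

*(a) If $\rho=n+\sqrt n$, every interior pair satisfies*

$$\|p(X,S)\|\ge\sqrt{\frac{13-5\sqrt5}2}=0.9538\ldots$$

*This constant is the limit of $\ell(n,n+\sqrt n)$ as $n\to\infty$.*

*(b) We have $\ell(n,\rho)\le1$ for all $\rho>n$, with equality if and only if $\rho\ge n+\sigma_n$, where*

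$$\sigma_n=\frac{3n+2\sqrt{2n}}{3+2\sqrt{2n}}<\sqrt{\frac{9n}8}.$$

*Proof.* (a) Define $d$ and $\theta$ by $1+d=(\rho-t)/(n-1)$ and $\theta=t/(1+d)$. As $t$ runs through $(0,\rho/n]$, $\theta$ runs through $(0,1]$. With $q=1-\theta$ and $c=2\theta/(1+\theta)$ we have

$$h(t)=(q-\theta d)^2+c(n-1)d^2,\qquad \sigma=(n-q)d-q .$$

Expanding, and using $c-\theta=cq/2$ and $\theta^2+c(2q-1)=cq(1+q)/2$, we obtain

$$h(t)-q^2-\frac{c\sigma^2}n=cq\Big[\frac{d^2}2+q\Big(\frac12-\frac1n\Big)(d^2+2d)-\frac qn\Big]. \tag{10}$$

Since $\sigma=\sqrt n\ge1$, we have $d=(\sigma+q)/(n-q)\ge(1+q)/n$. The bracket is therefore at least

$$\frac{(1+q)^2}{2n^2}+\frac{q(n-2)}{n^2}-\frac qn=\frac{(1-q)^2}{2n^2}\ge0.$$

Hence $h(t)\ge(1-\theta)^2+2\theta/(1+\theta)$. The derivative of the right side is $2\theta(\theta^2+\theta-1)/(1+\theta)^2$. Its minimum is thus attained at $\theta=(\sqrt5-1)/2$ and equals $(13-5\sqrt5)/2$. If this $\theta$ is fixed and $n\to\infty$, then $d\to0$ and the right side of (10) tends to $0$.

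(b) Since $h(t)\to1$ as $t\to0$, we have $\ell\le1$. A direct calculation gives

$$(\rho+(n-2)t)\,(h(t)-1)=t\,\big[nt^2-(n+3\sigma)t+2(\sigma^2+\sigma+1-n)\big].$$

The quadratic in brackets has discriminant $n(9n-8)-2n\sigma-(8n-9)\sigma^2$. This decreases for $\sigma>0$ and vanishes at

$$\sigma=\frac{6(n-1)\sqrt{2n}-n}{8n-9}=\sigma_n=\frac34\sqrt{2n}-\frac{\sqrt{2n}}{4(3+2\sqrt{2n})}.$$

If $\sigma\ge\sigma_n$, the quadratic is nonnegative, and so $h\ge1$. If $\sigma<\sigma_n$, it is negative at $t_0=(n+3\sigma)/(2n)$. In that case $\sigma<n$, so $t_0<\rho/n$ and $\ell^2\le h(t_0)<1$. ∎

Huang's algorithm repeats the step (2) with $\beta=1/2$ until $X\bullet S<\epsilon$.

**Corollary 3.4.** *Each step of Huang's algorithm lowers $\phi$ by more than $0.283$ if $\rho=n+\sqrt n$, and by at least $1-\log2$ if $\rho\ge n+\sigma_n$. For $\rho=n+\sigma_n$ it stops within $3.46\sqrt nL+3.26\psi_0+1$ iterations.*

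*Proof.* By Lemma 2.1 the decrease is at least $(\|p\|+1)/2-\log2$. The arithmetic-geometric mean inequality and the definition of $\psi_0$ give

$$\phi(X,S)\ge\sigma\log X\bullet S+n\log n,\qquad \phi(X^0,S^0)=\sigma\log X^0\bullet S^0+n\log n+\psi_0. \tag{11}$$

If $\sigma=\sigma_n$ and the gap is still at least $\epsilon$ after $k$ steps, then $k(1-\log2)\le\sigma_nL+\psi_0$. ∎

## 4. The Length of the Projection for a Modified Potential with Large $\rho$

On the central path $\|p\|=\gamma$, yet by Theorem 3.3 the worst case never exceeds $1$. Inequality (6) shows that the loss comes from a small $\lambda_1$. We therefore give the small eigenvalues extra weight.

Special treatment of small eigenvalues is the idea behind [1], [13] and [18], and raising the smallest ones first is familiar from target following [4]. Here a group of $j$ small eigenvalues receives a total weight of order $\gamma\sqrt j$. Define

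$$\mathcal P=\Big\{w\in R^n: w\ge0,\ \sum_{i\in J}w_i\le\sqrt{|J|}\ \text{ for all } J\subseteq\{1,\dots,n\}\Big\},$$

$$\Psi(u)=\max_{w\in\mathcal P}\Big\{u^Tw-\frac12\|w\|^2\Big\}.$$

The maximizer $w(u)$ is the Euclidean projection of $u$ onto $\mathcal P$. By uniqueness and symmetry, $u_i=u_j$ implies $w_i=w_j$. The function $\Psi$ is the Moreau envelope of the sorted $l_1$ norm of Bogdan et al. [3], with weights $\sqrt j-\sqrt{j-1}$, evaluated at $u_+$. Their proximal algorithm yields $w(u)$ in $O(n)$ operations after sorting.

For a symmetric matrix $U$ with eigenvalue vector $u$, put $\Psi(U)=\Psi(u)$. Let $W(U)$ be obtained from $U$ by replacing each $u_i$ by $w_i(u)$. Then $0\preceq W(U)\preceq I$, and $W(U)$ commutes with $U$.

**Lemma 4.1.** *Let $u_1\ge\dots\ge u_n$ and $w=w(u)$.*

*(a) $\Psi$ is nondecreasing in each variable, and $0\le\Psi(u)\le\sum_j(\sqrt j-\sqrt{j-1})(u_j)_+$.*

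*(b) If $u_1>1$, there is a nonempty set $J$ with $\sum_{i\in J}w_i=\sqrt{|J|}$ and $u_i\ge u_1-1$ for all $i\in J$.*

*(c) For symmetric $U$ and $E$,*

$$\|W(U+E)-W(U)\|\le\|E\|,\qquad \Psi(U+E)\le\Psi(U)+W(U)\bullet E+\tfrac12\|E\|^2 .$$

*Proof.* (a) Monotonicity and the lower bound hold because $\mathcal P$ is contained in the nonnegative orthant and contains $0$. The upper bound follows from $\Psi(u)\le\sum_j(u_j)_+w_j$ by summation by parts.

(b) Call a set $J$ *tight* if its constraint holds with equality. If two tight sets $J,J'$ were not nested, adding their constraints would give

$$\sqrt{|J|}+\sqrt{|J'|}\le\sqrt{|J\cup J'|}+\sqrt{|J\cap J'|},$$

contrary to the strict concavity of the square root. So the tight sets form a chain.

Since $u_1-w_1\ge u_1-1>0$, some tight set contains the index $1$, for otherwise increasing $w_1$ would improve the objective. Let $J$ be the smallest such set, and let $i\in J\setminus\{1\}$. Then $w_i\ge\sqrt{|J|}-\sqrt{|J|-1}>0$, and every tight set containing $1$ contains $i$. A small amount can therefore be moved from $w_i$ to $w_1$ without leaving $\mathcal P$. Optimality gives $u_i-w_i\ge u_1-w_1$, and hence $u_i\ge u_1-1$.

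(c) We use two standard facts from [2]. The sum of the $j$ largest eigenvalues is convex, so the symmetric matrices with spectrum in $\mathcal P$ form a closed convex set $\hat{\mathcal P}$. By the Hoffman–Wielandt inequality, the distance between two symmetric matrices is at least the distance between their ordered spectra. Hence $W(U)$ is the projection of $U$ onto $\hat{\mathcal P}$, and it is $1$-Lipschitz. Finally, $\Psi(U)=\frac12\|U\|^2-\frac12\operatorname{dist}(U,\hat{\mathcal P})^2$ has gradient $W(U)$, which gives the second inequality. ∎

With $\lambda_i$ the eigenvalues of $\mu XS$, put $u_i=\log\dfrac{\rho}{4n\lambda_i}$. The modified potential and its projection are

$$\Phi_\mu(X,S)=f_\mu(X,S)-\rho\log\frac{e\mu}\rho+\frac\gamma2\Psi(u), \tag{12}$$

$$\tilde p=p[g],\qquad g_i=\lambda_i-1-\frac\gamma2w_i(u). \tag{13}$$

By (4), $\Phi_\mu\ge\phi$. Suppose that $\mu=\rho/X\bullet S$ and that the pair lies in the wide neighborhood $\lambda_{\min}(XS)\ge X\bullet S/(4n)$. Then $u\le0$ and $w(u)=0$, so $\Phi_\mu=\phi$ and $\tilde p=p$.

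**Theorem 4.2.** *For every $\rho>n$, every interior pair and every $\mu\ge\rho/X\bullet S$,*

$$\|\tilde p\|\ge\frac\gamma6=\frac{\rho-n}{6\sqrt n}.$$

*Proof.* Suppose first that $u_1\le1$, that is, $\lambda_1\ge\rho/(4en)$. Let $\tau=\sum\lambda_i\ge\rho$. Since $\sum w_i\le\sqrt n$,

$$\sum_i g_i\ge\tau-n-\frac\sigma2\ge\frac{\sigma\tau}{2\rho}.$$

By (6) and the Cauchy–Schwarz inequality,

$$\|\tilde p\|^2\ge\frac{2\lambda_1(\sum g_i)^2}{n\lambda_1+\tau}\ge\frac{\sigma^2}{2\rho^2}\cdot\frac{\lambda_1\tau^2}{n\lambda_1+\tau}\ge\frac{\sigma^2}2\cdot\frac{\lambda_1}{n\lambda_1+\rho}\ge\frac{\gamma^2}{2(1+4e)}>\frac{\gamma^2}{36}.$$

Now suppose that $u_1>1$, and take $J$ from Lemma 4.1(b). For $i\in J$ we have $\lambda_i\le e\lambda_1<\rho/(4n)$, so $\lambda_i-1\le\gamma/(4\sqrt n)$. Therefore

$$\sum_{i\in J}g_i\le\frac{\gamma|J|}{4\sqrt n}-\frac\gamma2\sqrt{|J|}\le-\frac\gamma4\sqrt{|J|},$$

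which implies $\sum_{i\in J}g_i^2\ge\gamma^2/16$. Keeping only the indices of $J$ in (6), we get $\|\tilde p\|^2\ge\gamma^2/(8(1+e))>\gamma^2/36$. ∎

The order of this bound is exact, since $\|\tilde p\|=\gamma$ on the central path when $\mu=\rho/X\bullet S$. To turn it into a reduction of $\Phi_\mu$, we need to control the matrix logarithm along a step.

**Lemma 4.3.** *Let $V\succ0$, let $H$ be symmetric with $\|H\|<1$, and put*

$$E=\log V-\log\big(V^{1/2}(I+H)V^{1/2}\big).$$

*Then $\|E\|\le\|H\|/(1-\|H\|)$. Moreover, $W\bullet E\le-W\bullet H+\omega(\|H\|)$ for every symmetric $W\preceq I$ that commutes with $V$.*

*Proof.* We may take $V=\operatorname{diag}(v_i)$ and $W$ diagonal. The derivative of the logarithm at $V$ in the direction $V^{1/2}HV^{1/2}$ is the matrix $D$ with entries

$$D_{ij}=H_{ij}\sqrt{v_iv_j}\,\frac{\log v_i-\log v_j}{v_i-v_j},$$

where $D_{ij}=H_{ij}$ if $v_i=v_j$ [2, Chapter V]. The geometric mean does not exceed the logarithmic mean, so $\|D\|\le\|H\|$. Also, $D$ and $H$ have the same diagonal.

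Write $E=R-D$. The logarithm is operator concave [2, Chapter V], so $R\succeq0$. By (5),

$$\operatorname{tr}R=\operatorname{tr}H-\log\det(I+H)\le\omega(\|H\|).$$

Hence $\|E\|\le\|H\|+\omega(\|H\|)\le\|H\|/(1-\|H\|)$, and $W\bullet E\le\operatorname{tr}R-W\bullet H$. ∎

**Lemma 4.4.** *Let $\rho\ge n+\sqrt n$ and $\mu\ge\rho/X\bullet S$. The step (2) with the direction (13) and $\beta=1/16$ satisfies*

$$\Phi_\mu(X^+,S^+)\le\Phi_\mu(X,S)-\gamma/200 .$$

*Proof.* Assume (3), and put

$$V_0=\Lambda,\qquad V_1=V_0^{1/2}(I+H_S)V_0^{1/2},\qquad V_2=V_1^{1/2}(I+H_X)V_1^{1/2}.$$

Then $V_1=S^+$, and $V_2$ is similar to $X^+S^+$. Let $U_j=\log(\rho/(4n))I-\log V_j$ and $W_j=W(U_j)$. Two applications of Lemmas 4.1(c) and 4.3 give

$$\Psi(U_2)-\Psi(U_0)\le-W_0\bullet H_S-W_1\bullet H_X+\frac{\beta^2}{2(1-\beta)}+\frac{\beta^2}{2(1-\beta)^2}.$$

The same lemmas give

$$(W_0-W_1)\bullet H_X\le\frac{\|H_S\|\,\|H_X\|}{1-\beta}\le\frac{\beta^2}{2(1-\beta)}.$$

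With $\beta=1/16$ it follows that

$$\Psi(U_2)-\Psi(U_0)\le-W_0\bullet(H_X+H_S)+\frac1{240}+\frac1{450}.$$

Multiply by $\gamma/2$ and add the inequality of Lemma 2.1. Since $\Lambda-I-\frac\gamma2W_0=G$, the linear terms sum to $G\bullet(H_X+H_S)=-\beta\|\tilde p\|$. Using Theorem 4.2, $\omega(\beta)\le1/480$ and $\gamma\ge1$, we find that $\Phi_\mu$ changes by at most

$$-\frac\gamma{96}+\frac\gamma{480}+\frac\gamma{480}+\frac\gamma{900}<-\frac\gamma{200}.\qquad∎$$

**Large-Update Potential Reduction Algorithm**

> Input: an interior pair $(X^0,S^0)$, $\rho\ge n+\sqrt n$ and $\epsilon$. Put $\mu_0=\rho/X^0\bullet S^0$ and $k=0$.
>
> **while** $X^k\bullet S^k\ge\epsilon$ **do**
>
> 1. Compute $\tilde p$ from (13) at $(X^k,S^k)$ with $\mu=\mu_k$.
> 2. Let $(X^{k+1},S^{k+1})$ be the pair (2) with $\beta=1/16$, or any interior pair at which $\Phi_{\mu_k}$ is no larger.
> 3. Put $\mu_{k+1}=\max\{\mu_k,\ \rho/X^{k+1}\bullet S^{k+1}\}$ and increase $k$ by one.
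>
> **end**

With the fixed step, an iteration needs the two projections of [9], one singular value decomposition, a fixed number of matrix products, and the vector $w(u)$. Step 2 also permits line and plane searches, with no neighborhood restriction.

**Theorem 4.5.** *For every $\rho\ge n+\sqrt n$ and every interior starting pair, the algorithm stops within*

$$200\sqrt nL+200\psi_0/\gamma+100\Delta_0+1$$

*iterations. If $\rho\ge2n$, and in particular if $\rho\ge2n+\sqrt{2n}$, this is at most $200\sqrt nL+300\Delta_0+1$. Moreover,*

$$\psi_0/\sqrt n\le\Delta_0\le\min\{\psi_0+\sqrt n,\ \sqrt n\,\delta_1\}. \tag{14}$$

*Proof.* By (4) and Lemma 4.1(a), $\Phi_\mu(X,S)$ is nonincreasing in $\mu$ on $(0,\rho/X\bullet S]$. So Step 3 does not increase the potential, and it maintains $\mu_k\ge\rho/X^k\bullet S^k$.

At the start $u_j=\delta_j-\log4$, so $\Psi(u)\le\Delta_0$. If $X^k\bullet S^k\ge\epsilon$, then (11) and Lemma 4.4 give

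$$\sigma\log\epsilon+n\log n\le\Phi_{\mu_k}(X^k,S^k)\le\sigma\log X^0\bullet S^0+n\log n+\psi_0+\frac\gamma2\Delta_0-\frac{k\gamma}{200}.$$

This proves the first bound.

The sequences $\sqrt j-\sqrt{j-1}$ and $(\delta_j)_+$ are nonincreasing, and the first has sum $\sqrt n$. Hence $\Delta_0\le\sqrt n\,\delta_1$, and Chebyshev's sum inequality gives $\Delta_0\ge\psi_0/\sqrt n$. Since $\sum_je^{-\delta_j}=n$,

$$\psi_0=\sum_j(\delta_j-1+e^{-\delta_j})\ge\sum_j(\delta_j-1)_+\ge\Delta_0-\sqrt n .$$

This proves (14). For $\rho\ge2n$ we have $\gamma\ge\sqrt n$, so $\psi_0/\gamma\le\Delta_0$. ∎

To see the gain in (14), let $n\ge4$ be even and $M\ge n$. Take $\delta_1=M$ and $\delta_j=M/\sqrt n$ for $2\le j\le n/2$, and let the other $\delta_j$ be equal. Their common value lies in $[-\log2,0]$. Then $\Delta_0\le2M$, while $\psi_0$ and $\sqrt n\,\delta_1$ are both of order $\sqrt nM$.

## 5. The Length of the Projection for Other Cones

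Let $K\subset R^N$ be a proper cone, that is, a closed, convex, pointed cone with nonempty interior. Let $F$ be a $\nu$-logarithmically homogeneous self-concordant barrier for $K$. Then $F_*(s)=\sup_x\{-s^Tx-F(x)\}$ is a barrier of the same kind for $K^*$.

Given interior points $x\in K$ and $s\in K^*$ and a subspace $\mathcal L$, the feasible sets are $(x+\mathcal L)\cap K$ and $(s+\mathcal L^\perp)\cap K^*$. For $\rho>\nu$ the potential is

$$\phi=\rho\log x^Ts+F(x)+F_*(s).$$

Methods that lower it by a constant in each step are due to Nesterov and Nemirovskii [16] and Nesterov [14].

Write $\|v\|_x^2=v^TF''(x)v$ and

$$\|p_x\|=\max\{v^T\nabla_x\phi:\ v\in\mathcal L,\ \|v\|_x\le1\}.$$

Define $\|p_s\|$ in the same way from $F_*$ and $\mathcal L^\perp$, and put $\|p\|^2=\|p_x\|^2+\|p_s\|^2$. For $F=-\log\det$ these are the lengths of Section 2. They do not change when $s$ is rescaled, so we assume $x^Ts=\rho$.

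We use the following facts from [15], [16]:

$$F'(tx)=F'(x)/t,\qquad F''(x)x=-F'(x),\qquad x^TF'(x)=-\nu,$$

$$(F'(z)-F'(x))^T(z-x)\ge\frac{r^2}{1+r}\qquad\text{for } z\in\operatorname{int}K,\ r=\|z-x\|_x. \tag{15}$$

In addition, $z=-F_*'(s)$ if and only if $s=-F'(z)$, and then $F_*''(s)=F''(z)^{-1}$.

A homogeneous polynomial $P$ is *hyperbolic* in the direction $x$ if $P(x)>0$ and $t\mapsto P(tx+v)$ has only real roots for every $v$. It is then hyperbolic in every direction interior to its hyperbolicity cone. If this cone is pointed, $-\log P$ is a barrier for it with $\nu=\deg P$ [7].

**Theorem 5.1.** *Let $F=-\log P$, where $P$ is hyperbolic of degree $n\ge2$ with a pointed hyperbolicity cone $K$. Then $\|p\|\ge\ell(n,\rho)$ for all $\rho>n$.*

*Proof.* Put $\tilde x=-F_*'(s)$. Then $\nabla_s\phi=x-\tilde x$, and least squares duality gives $\|p_s\|=\|z-\tilde x\|_{\tilde x}$ for some $z\in x+\mathcal L$.

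We use the theorem of Helton and Vinnikov [8] in the form given in [12]. It states that a form of degree $n$ in three variables which is hyperbolic in the direction $(1,0,0)$, and equals $1$ there, can be written as $\det(t_1I+t_2Y+t_3Z)$ with real symmetric $Y,Z$ of order $n$. Thus

$$P(t_1x+t_2\tilde x+t_3z)=P(x)\det(t_1I+t_2Y+t_3Z).$$

Here $Y\succ0$, because $P(tx+\tilde x)>0$ for all $t\ge0$. Differentiating the logarithm of this identity gives

$$\operatorname{tr}Y^{-1}=\rho,\qquad \|Y^{-1/2}ZY^{-1/2}-I\|=\|p_s\|,$$

$$\|I-Z\|=\|x-z\|_x,\qquad (Y^{-1}-I)\bullet(I-Z)=(x-z)^T\nabla_x\phi .$$

Consider the semi-definite program with interior pair $(I,Y^{-1})$ whose primal subspace is spanned by $I-Z$. Its primal projection has length at most $\|p_x\|$, since $x-z\in\mathcal L$. Its dual projection is also the projection of $Y^{-1/2}ZY^{-1/2}-I$, so it has length at most $\|p_s\|$. The definition of $\ell(n,\rho)$ finishes the proof. ∎

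For general barriers we compare the iterate with a central point, as in [6] and [9]. The required estimate comes from applying (15) after a rescaling.

**Lemma 5.2.** *Let $x,z\in\operatorname{int}K$ and suppose that $\alpha=F'(z)^T(z-x)/\sqrt\nu>0$. Then*

$$(F'(z)-F'(x))^T(z-x)\ge\min\{1,\alpha\}\,\|z-x\|_x .$$

*Proof.* Put $\kappa=\alpha/\sqrt\nu$, $v=(1+\kappa)z-x$ and $r=\|v\|_x$. Then $F'(z)^Tv=0$. Applying (15) to $x$ and $(1+\kappa)z$ gives

$$D:=-F'(x)^Tv=x^TF''(x)v\ge\frac{r^2}{1+r}.$$

Since $(1+\kappa)(z-x)=v-\kappa x$, we have

$$(1+\kappa)^2\|z-x\|_x^2=r^2-2\kappa D+\alpha^2\le r^2+\alpha^2,$$

$$(1+\kappa)(F'(z)-F'(x))^T(z-x)=D+\alpha^2 .$$

Let $a=\min\{1,\alpha\}$. Then

$$a\sqrt{r^2+\alpha^2}-\alpha^2\le a\big(\sqrt{r^2+\alpha^2}-\alpha\big)\le\frac{ar^2}{r+\alpha}\le\frac{r^2}{1+r}\le D,$$

and the assertion follows. ∎

**Theorem 5.3.** *For every proper cone, every barrier $F$ as above and every $\rho=\nu+\gamma\sqrt\nu$ with $\gamma>0$,*

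$$\|p_x\|+\|p_s\|\ge\min\{1,\gamma\},\qquad \|p\|\ge\min\{1,\gamma/\sqrt2\}.$$

*The first bound is best possible for every $\gamma$ and every integer $\nu\ge2$.*

*Proof.* Since $s\in\operatorname{int}K^*$, the function $s^Tx'+F(x')$ has a minimizer $x_*$ on $(x+\mathcal L)\cap\operatorname{int}K$. Then $s_*=-F'(x_*)$ lies in $s+\mathcal L^\perp$, and $x_*^Ts_*=\nu$. Put

$$\alpha_x=s_*^T(x-x_*)/\sqrt\nu,\qquad\alpha_s=x_*^T(s-s_*)/\sqrt\nu .$$

From $(x-x_*)^T(s-s_*)=0$ we get $\alpha_x+\alpha_s=\gamma$ and

$$(x-x_*)^T\nabla_x\phi=(F'(x)-F'(x_*))^T(x-x_*).$$

Lemma 5.2 now gives $\|p_x\|\ge\min\{1,\alpha_x\}$, the case $\alpha_x\le0$ being trivial. In the same way $\|p_s\|\ge\min\{1,\alpha_s\}$. So either one of the two lengths is at least $1$, or their sum is at least $\gamma$. Both bounds follow.

For sharpness take $F=-\log\det$. The problem with $m=1$ and $A_1=X=S=I$ has $\|p_X\|+\|p_S\|=\gamma$. In the examples of Theorem 3.2 with $t\to0$, the matrices of Lemma 3.1 satisfy $\|Y\|\to0$ and $\|Z\|\to1$, so the infimum of the sum is also at most $1$. ∎

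## 6. Conclusions

For the potential (1), the worst-case length of the primal-dual projection is now known for all $n\ge2$ and $\rho>n$. Linear programs with one equality constraint already attain the infimum, and no hyperbolic barrier of the same degree is worse. Raising $\rho$ beyond $n+\sigma_n$ does not improve the worst-case length.

With the additional term in (12), the length grows in proportion to $(\rho-n)/\sqrt n$. Every $\rho\ge2n$ then gives $O(\sqrt nL+\Delta_0)$ iterations from any interior pair. For general barriers and $\gamma<\sqrt2$, we have found the exact bound for $\|p_x\|+\|p_s\|$ but not for $\|p\|$.
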